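\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\ej}{\mathsf e_j}

\begin{document}
\begin{frontmatter}

\title{Sharp convergence rates of controller-estimator algorithms for
heterogeneous manipulators with periodic and quasi-periodic leaders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how fast the distributed controller-estimator algorithms
(DCEA) of Ge et al.\ track a leader with $\nu$ Diophantine frequencies. The
nominal joint motion is assumed nonsingular and attracting, and the signum gain
is diagonal and dominates the disturbance. Suppose that the residual torque has
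a single peak, either conical ($\gamma=1$) or quadratic ($\gamma=2$), at a joint
that moves the end-effector. Then, for all linear feedback gains, there is an
open set of initial states on which the peaks of the position and velocity errors
have exact orders $t^{-(\gamma+2)/(\nu+1)}$ and $t^{-(\gamma+1)/(\nu+1)}$.
Every manipulator admits such leaders, even without disturbances, and for analytic
models with independent parameters they can be persistently exciting. Worst-case
algebraic lower bounds also hold for every adaptive law bounded by a suitable
power of the sliding variable. Under a gain condition, matching upper bounds are
proved for solutions that approach the nominal motion: in integral form for all
$\nu$, and pointwise for periodic leaders.
\end{abstract}

\end{frontmatter}

\section{Introduction}

In teleoperation and cooperative manipulation, several arms have to follow one
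end-effector trajectory, while the redundant ones also perform subtasks
\cite{Hsu,LiuChopra}. Ge et al.\ \cite{Ge} solved this problem for multiple
heterogeneous manipulators (MHMs) on digraphs with a spanning tree. Their DCEA
combine the sliding-mode estimator of \cite{Cao}, an adaptive controller of
Slotine--Li type \cite{SlotineLi}, and a signum term that rejects disturbances.
They proved that the tracking errors and the subtask errors tend to zero, and
gave no rate.

Each ingredient is fast when used alone. The estimator settles in finite time.
With known parameters, the signum term produces sliding in finite time. Without
the signum term and the disturbance, persistent excitation gives local
exponential convergence of the adaptive loop \cite{Morgan,Loria}. It is thus
natural to ask whether the conclusion of \cite{Ge} can be improved to exponential
convergence, at least for a smooth and exciting leader.

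The closest negative results that we know concern other effects. Tsakalis
\cite{Tsakalis} bounded from below the bursts of perturbed adaptive systems that
lack excitation. Jenkins et al.\ \cite{Jenkins} showed that an exciting reference
need not give exponential stability in the large. Recent fast controllers for
Euler--Lagrange systems use composite adaptation \cite{Cervantes,Cruz}. None of
these works gives the rate of the loop used in \cite{Ge}.

In this paper we find that rate. The signum term hides every parameter error
that it can overpower, so adaptation occurs only during short slips near the
peak of the residual torque. Each slip makes the later ones smaller. The main
contributions are as follows, under the assumptions of Section 2.
1) Instead of an asymptotic statement, we obtain the leading term of the sliding
variable on an open set of initial states, whenever that peak is simple. For a
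periodic leader the position error has order $t^{-3/2}$ at a corner and $t^{-2}$
at a quadratic peak. More frequencies make the convergence slower.
2) We extend the lower bound, in worst-case form, to all adaptive laws bounded by
a suitable power of the sliding variable.
3) Under a gain condition, we prove matching upper bounds for solutions that
approach the nominal motion, with no assumption on excitation or on the peak.
4) We construct leaders with simple peaks for every manipulator.

Section 2 collects the preliminaries. Section 3 contains the main results,
Section 4 the examples, and Section 5 the conclusion.

\emph{Notation:} $\|\cdot\|$ is the Euclidean norm, $\ej$ is the $j$th unit
vector, and $\T^\nu=(\R/2\pi\mathbb Z)^\nu$. Differences of points of $\T^\nu$
are represented in $[-\pi,\pi)^\nu$, and $\partial_\omega=\omega\cdot\nabla$.
We write $a\lesssim b$ if $a$ is at most a constant times $b$, and $c$ for small
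positive constants. These constants may depend on the system and the gains.

\section{Preliminaries}

\subsection{Dynamics and Kinematics}

The $i$th manipulator is described by
\[
H_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)+d_i(t)=u_i,\qquad
x_i=\psi_i(q_i),
\]
where $q_i\in\R^{p_i}$, $x_i\in\R^m$ and $p_i\ge m$. The functions $H_i$, $C_i$,
$g_i$, $\psi_i$ are smooth, $H_i$ is symmetric and uniformly positive definite,
and $\dot H_i-2C_i$ is skew symmetric. Moreover,
$H_ia+C_ib+g_i=Y_i(q_i,\dot q_i,b,a)\vartheta_i$ for a smooth regressor $Y_i$ and
a constant vector $\vartheta_i$. Where $J_i=\partial\psi_i/\partial q_i$ has full
rank, put $J_i^\sharp=J_i^T(J_iJ_i^T)^{-1}$ and $N_i=I-J_i^\sharp J_i$. Thus
$N_i=0$ for a nonredundant manipulator.

\subsection{Graph and Controller-Estimator Algorithms}

Let $\varepsilon_{il}\ge0$ be the edge weights and $b_i\ge0$ the pinning weights.
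The leader has state $\zeta_0={\rm col}(x_0,v_0,a_0)$, with $\dot x_0=v_0$ and
$\dot v_0=a_0$. We keep the assumptions of \cite{Ge}.

\noindent(A1) Every node can be reached from the leader along a directed path.

\noindent(A2) The essential suprema of $\|v_0\|_\infty$, $\|a_0\|_\infty$,
$\|\dot a_0\|_\infty$ are less than $\beta_1,\beta_2,\beta_3$, respectively.

For a subtask function $\varphi_i(t,q_i)$ and $\alpha_i>0$, define
\[
\dot q_{ri}=w_i(t,q_i)=J_i^\sharp\big(v_0-\alpha_i(x_i-x_0)\big)+N_i\varphi_i,
\qquad s_i=\dot q_i-\dot q_{ri},
\]
and let $\ddot q_{ri}$ be the time derivative of $\dot q_{ri}$. A hat on one of
these quantities means that $\zeta_0$ is replaced by its estimate $\zeta_i$. With
$\hat Y_i=Y_i(q_i,\dot q_i,\dot{\hat q}_{ri},\ddot{\hat q}_{ri})$, the DCEA are
\begin{align*}
u_i&=\hat Y_i\hat\vartheta_i-(J_i^TK_{xi}J_i+K_{si})\hat s_i
 -K_{ri}\,{\rm sgn}(\hat s_i),\qquad
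\dot{\hat\vartheta}_i=-\mathcal T_i\hat Y_i^T\hat s_i,\\
\dot\zeta_i&=-\big({\rm diag}(\beta_1,\beta_2,\beta_3)\otimes I_m\big)\,
{\rm sgn}\Big(\sum\nolimits_l\varepsilon_{il}(\zeta_i-\zeta_l)
 +b_i(\zeta_i-\zeta_0)\Big).
\end{align*}
All gain matrices are symmetric and positive definite. Solutions are those of the
differential inclusion with ${\rm sgn}(0)=[-1,1]$, and they include the Filippov
solutions.

\begin{lemma}[{\cite{Cao}, \cite[Theorem 1]{Ge}}]\label{l:est}
Under A1 and A2, $\zeta_i(t)=\zeta_0(t)$ for all $i$ and $t\ge t_f$, where
$t_f-t_0\lesssim\max_i\|\zeta_i(t_0)-\zeta_0(t_0)\|$.
\end{lemma}

After $t_f$ the manipulators evolve separately. We fix one of them and drop the
index $i$. Let $\theta=\hat\vartheta-\vartheta$, $K=J^TK_xJ+K_s$ and
$Y=Y(q,\dot q,\dot q_r,\ddot q_r)$, viewed as a function of $(t,q,s)$. For
$t\ge t_f$,
\begin{align}
\dot q&=w(t,q)+s,\label{e:q}\\
H\dot s+Cs+Ks&=Y\theta-d-K_r\sigma,\qquad \sigma\in{\rm sgn}(s),\label{e:s}\\
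\dot\theta&=-\mathcal TY^Ts.\label{e:th}
\end{align}
The maintask error $e=x-x_0$ and the subtask error $e_s=N(\dot q-\varphi)$ satisfy
\begin{equation}\label{e:err}
\dot e=-\alpha e+Js,\qquad e_s=Ns.
\end{equation}

\subsection{Problem Statement}

The problem is to find the decay rates of $e$, $\dot e$ and $e_s$ in the
following setting.

\noindent(B1) There is a nominal motion $q_*(t)=Q(\omega t)$ with
$\psi(q_*)=x_0$ and $\dot q_*=w(t,q_*)$, where $Q:\T^\nu\to\R^p$ and $J\circ Q$
has full rank. The disturbance is $d=d_*(\omega t)$. The functions $Q$,
$\partial_\omega Q$, $\partial_\omega^2Q$, $d_*$ are Lipschitz. The function
$\varphi$ depends on $t$ only through $\omega t$. Near $q_*$ it is bounded and has
bounded Lipschitz first derivatives in $(t,q)$. Finally,
\begin{equation}\label{e:dio}
\inf_{k\in\mathbb Z^\nu\setminus\{0\}}\|k\|^\tau|k\cdot\omega|>0
\quad\text{for every }\tau>\nu-1.
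\end{equation}

\noindent(B2) The linearization of $\dot q=w(t,q)$ along $q_*$ is uniformly
exponentially stable.

\noindent(B3) $K_r={\rm diag}(k_1,\dots,k_p)$ and
$c_0:=\min_j(k_j-\max|d_{*j}|)>0$.

\begin{remark}
Condition \eqref{e:dio} holds for almost every $\omega$, and for every
$\omega\ne0$ if $\nu=1$. For a nonredundant manipulator B2 follows from
\eqref{e:err}. For a redundant one it says that the subtask selects an attracting
joint motion.
\end{remark}

Put $\delta=q-q_*$. By B2 there is a bounded, uniformly positive definite $P(t)$
with $\dot P+A^TP+PA=-I$, where $A=\partial_qw(t,q_*)$
\cite[Theorem 4.12]{Khalil}. Hence, while $\delta$ is small, the norm
$|\delta|_t=(\delta^TP\delta)^{1/2}$ obeys
\begin{equation}\label{e:iss}
\tfrac{d}{dt}|\delta|_t\le-c|\delta|_t+O(\|s\|).
\end{equation}
Also, $Y$ is Lipschitz in $(q,s)$ near $(q_*,0)$, uniformly in $t$. At $(q_*,0)$
it equals $Y_*(\omega t)$, with $Y_*$ Lipschitz on $\T^\nu$. Define the
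\emph{residual torque} and its \emph{excess} by
\[
f(\xi,\theta)=Y_*(\xi)\theta-d_*(\xi),\qquad
\mu(\theta)=\max_{j,\ \xi\in\T^\nu}\big(|f_j(\xi,\theta)|-k_j\big).
\]
The function $\mu$ is convex and Lipschitz, and $\mu(0)=-c_0$. If
$\mu(\theta)\le0$, then $(q,s,\theta)=(q_*,0,\theta)$ solves
\eqref{e:q}--\eqref{e:th}.

\begin{definition}
A vector $\theta_*$ has a \emph{simple peak of order $\gamma\in\{1,2\}$} if
$\mu(\theta_*)=0$, the maximum is attained at only one pair $(j,\xi_*)$, and the
following holds. Orient joint $j$ so that $f_j(\xi_*,\theta_*)=k_j$.
\begin{itemize}
\item For $\gamma=1$, the $j$th row of $(Y_*,d_*)$ has one-sided directional
derivatives at $\xi_*$, and $\Phi(z):=-\partial_zf_j(\xi_*,\theta_*)>0$ for
$z\ne0$.
\item For $\gamma=2$, that row is $C^2$ near $\xi_*$, and
$\Phi(z):=-\frac12z^T\nabla_\xi^2f_j(\xi_*,\theta_*)z>0$ for $z\ne0$.
\end{itemize}
\end{definition}

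Section 4 shows that simple peaks occur for every manipulator. To a simple peak
we attach the $j$th row $y^T$ of $Y_*(\xi_*)$ and the data
\[
h=H_{jj}(Q(\xi_*)),\qquad \Gamma=y^T\mathcal Ty,\qquad
S(z)=\max_{b\ge0}\int_0^b\big(1-\Phi(z-\omega v)\big)\,dv .
\]
Here $\Gamma>0$, because $y^T\theta_*=k_j+d_{*j}(\xi_*)>0$. Since
$\Phi(z)\ge c\|z\|^\gamma$, the function $S\ge0$ is continuous, has compact
support in $\R^\nu$, and satisfies $S(0)>0$.

\section{Convergence Rates of Task-space Coordinated Tracking}

\subsection{Slip Analysis}

We first measure how long the phase $\omega t$ stays near a given point. The proof
uses R\"ussmann's way of summing small divisors \cite{Russmann}.

\begin{lemma}\label{l:eq}
Let $G$ be continuous with compact support in $\R^\nu$, or the indicator of a
ball. Let $r>\nu-1$. As $\ell\to0$, uniformly in $\xi\in\T^\nu$ and in intervals
$I$ with $|I|\ge\ell^{-r}$,
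\[
\int_IG\Big(\frac{\omega t-\xi}{\ell}\Big)dt
=|I|\,\ell^\nu\Big((2\pi)^{-\nu}\int_{\R^\nu}G+o(1)\Big).
\]
\end{lemma}

\begin{proof}
By approximation from above and below, we may take $G$ smooth. Expand the
integrand in a Fourier series on $\T^\nu$. The constant term gives the main term,
and the others contribute
$O(\ell^\nu\sum_{k\ne0}|\hat G(\ell k)|/|k\cdot\omega|)$. Fix $\tau\in(\nu-1,r)$.
By \eqref{e:dio}, the $O(M^\nu)$ numbers $k\cdot\omega$ with $\|k\|\le M$ are
$cM^{-\tau}$-separated. Hence
$\sum_{0<\|k\|\le M}|k\cdot\omega|^{-1}\lesssim M^\tau\log(2M)$. Use this with
$M=2^n/\ell$, $n\ge0$, together with the rapid decay of $\hat G$. The error is
$O(\ell^{\nu-\tau}\log(1/\ell))=o(|I|\ell^\nu)$.
\end{proof}

Now let $\theta_*$ have a simple peak. For $\theta$ near $\theta_*$, the maximum
defining $\mu(\theta)$ is attained at a single pair $(j,\xi(\theta))$. If
$\gamma=1$, then $\xi(\theta)=\xi_*$. If $\gamma=2$, then $\xi(\theta)$ is
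Lipschitz by the implicit function theorem. In both cases, as $z\to0$ and
$\theta,\theta'\to\theta_*$,
\begin{align}
f_j(\xi(\theta)+z,\theta)-k_j&=\mu(\theta)-(1+o(1))\Phi(z),\label{e:peak}\\
\mu(\theta')-\mu(\theta)&=y^T(\theta'-\theta)+o(\|\theta'-\theta\|).\label{e:mu}
\end{align}
To see \eqref{e:mu}, note that its left side lies between the $j$th components of
$Y_*(\xi(\theta))(\theta'-\theta)$ and $Y_*(\xi(\theta'))(\theta'-\theta)$. Every
zero of $\mu$ near $\theta_*$ again has a simple peak of order $\gamma$.

Fix a small open ball $\mathcal B$ centered at $\xi_*$. For all $\theta$ close
enough to $\theta_*$,
\begin{equation}\label{e:margin}
\begin{aligned}
&f_j-k_j\le\mu(\theta)-c\|\xi-\xi(\theta)\|^\gamma\ \text{ in }\mathcal B,
&&f_j\le k_j-c\ \text{ outside }\mathcal B,\\
&f_j\ge-k_j+c\ \text{ on }\T^\nu,
&&|f_l|\le k_l-c\ \text{ on }\T^\nu\ \ (l\ne j).
\end{aligned}
\end{equation}
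A \emph{visit} is a maximal time interval on which $\omega t\in\mathcal B$. Visits
have bounded length, and the gaps between them are bounded below. The next lemma
does not use \eqref{e:th}. It only needs
\begin{equation}\label{e:law}
\|\dot\theta\|\le L\|s\|^\rho\ \text{ whenever }\|s\|\le1,\qquad
\frac{\gamma-1}{\gamma+1}<\rho\le1 .
\end{equation}
Near $q_*$, the law \eqref{e:th} satisfies \eqref{e:law} with $\rho=1$.

\begin{lemma}\label{l:slip}
Let $(q,s,\theta)$ satisfy \eqref{e:q}, \eqref{e:s} and \eqref{e:law} on an
interval $[t',t'']$ that contains at most one visit and has its endpoints outside
the visits. Suppose that $s(t')=0$, that $\bar\mu=\mu(\theta(t'))>0$, and that
\[
\eta=\|\theta(t')-\theta_*\|+\|\delta(t')\|/\bar\mu
\]
is small enough. Put $\ell=\bar\mu^{1/\gamma}$ and
$z(t)=(\omega t-\xi(\theta(t')))/\ell$. Then on $[t',t'']$ we have $s=s_j\ej$ with
$s_j\ge0$, $\theta(t)-\theta(t')=o(\bar\mu)$, and
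\begin{equation}\label{e:slip}
s_j(t)=\frac{\ell^{\gamma+1}}h\Big[S(z(t))+o(1)\,\mathbf 1_{\|z(t)\|\le B}\Big].
\end{equation}
Here $B$ is a constant and the $o$-terms are uniform as $\eta\to0$.
\end{lemma}

\begin{proof}
Note that $\bar\mu\lesssim\eta$. Along the solution, write \eqref{e:s} as
$H\dot s=F-K_r\sigma$. The function $F$ is continuous, and
\[
F(t)=f(\omega t,\theta(t'))+O(E(t)),\qquad
E=\|s\|+\|\delta\|+\|\theta-\theta(t')\|.
\]
Fix $\epsilon_1$ so small that the remainder has norm at most $\bar\mu$ when
$E\le\epsilon_1\bar\mu$. We work on the largest initial subinterval on which
$E\le\epsilon_1\bar\mu$.

Regard $H(q(t))$ and $F(t)$ as given functions of time. The inclusion
$H\dot s\in F-K_r\,{\rm sgn}(s)$ has at most one solution with $s(t')=0$. Indeed,
since ${\rm sgn}$ is monotone, the difference $v$ of two solutions satisfies
$\frac d{dt}v^THv\le v^T\dot Hv$, and Gronwall's inequality applies. We claim that
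the solution is $\bar s\,\ej$, where $\bar s$ is the Skorokhod reflection
\begin{equation}\label{e:refl}
\bar s(t)=\max_{t'\le u\le t}\int_u^t\frac{F_j(v)-k_j}{H_{jj}(q(v))}\,dv .
\end{equation}

By \eqref{e:margin}, $F_j-k_j\le\bar\mu(2-c\|z\|^\gamma)$ during the visit, and
$F_j<k_j$ outside it. If $\bar s(t)>0$, then a maximizing $u$ has $F_j(u)\ge k_j$,
so $\|z(u)\|\lesssim1$. The positive part of the integrand has integral
$O(\ell^{\gamma+1})$. The negative part outweighs it once $t-u$ exceeds a fixed
multiple of $\ell$. Therefore $\bar s\lesssim\ell^{\gamma+1}$, and $\bar s(t)>0$
implies $t-u\lesssim\ell$ and $\|z(t)\|\le B$ for a constant $B$. We take $B$
large enough that $S$ also vanishes for $\|z\|>B$.

Where $\bar s>0$, we have $H_{jj}\dot{\bar s}=F_j-k_j$, which is $O(\bar\mu)$ by
\eqref{e:peak}. Then \eqref{e:margin} gives $|F_l-H_{lj}\dot{\bar s}|\le k_l$ for
$l\ne j$. At almost every time with $\bar s=0$, we have $\dot{\bar s}=0$ and
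$F_j\le k_j$, so $|F_l|\le k_l$ for all $l$. This proves the claim.

Thus $\|s\|\lesssim\ell^{\gamma+1}$, and $s\ne0$ only during a time $O(\ell)$. By
\eqref{e:law} and \eqref{e:iss},
\[
\|\theta-\theta(t')\|\lesssim\ell^{1+\rho(\gamma+1)}=o(\bar\mu),\qquad
\|\delta\|\lesssim\eta\bar\mu+\ell^{\gamma+2}=o(\bar\mu).
\]
So $E=o(\bar\mu)$, and the subinterval is all of $[t',t'']$. Finally, on bounded
sets of $z$ we have $(F_j-k_j)/\bar\mu=1-\Phi(z)+o(1)$ and $H_{jj}=h+o(1)$.
Rescaling time by $\ell$ in \eqref{e:refl} gives \eqref{e:slip}.
\end{proof}

\begin{remark}
For $\gamma=2$, a slip has height of order $\bar\mu^{3/2}$ and area of order
$\bar\mu^2$. Local scalings of this kind are familiar from sliding bifurcations
\cite{diBernardo}. Our concern is their cumulative effect on adaptation.
\end{remark}

\subsection{Lower Bound Analysis}

\begin{theorem}\label{t:exact}
Suppose that A1, A2 and B1--B3 hold, that $\theta_*$ has a simple peak of order
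$\gamma$, and that $\omega t_0\ne\xi_*$. Let $K_x,K_s,\mathcal T$ be arbitrary.
Every neighborhood of $(q_*(t_0),\dot q_*(t_0),\theta_*)$ contains a nonempty open
set of initial states $(q,\dot q,\theta)$ for which the following holds, provided
that the initial errors of the estimators are small enough.

The solution satisfies $\delta\to0$ and $\theta\to\theta_\infty$, where
$\theta_\infty$ has a simple peak of order $\gamma$ at a pair $(j,\xi_\infty)$.
Evaluate $h,\Gamma,S$ at this peak, and put
\[
\kappa=\frac{(\nu+1)\Gamma}{\gamma h(2\pi)^\nu}\int_{\R^\nu}S,\qquad
\ell_t=(\kappa t)^{-1/(\nu+1)} .
\]
Then, as $t\to\infty$,
\begin{equation}\label{e:main}
s(t)=\frac{\ell_t^{\gamma+1}}h
\Big[S\Big(\frac{\omega t-\xi_\infty}{\ell_t}\Big)+o(1)\Big]\ej .
\end{equation}
With $J_\infty,N_\infty$ the values of $J,N$ at $Q(\xi_\infty)$,
\[
\limsup_{t\to\infty}\frac{\|\dot e\|}{\ell_t^{\gamma+1}}
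=\frac{\|J_\infty\ej\|\max S}h,\qquad
\limsup_{t\to\infty}\frac{\|e_s\|}{\ell_t^{\gamma+1}}
=\frac{\|N_\infty\ej\|\max S}h .
\]
If $J_\infty\ej\ne0$, which always holds for a nonredundant manipulator, then
\[
0<\limsup_{t\to\infty}\frac{\|e\|}{\ell_t^{\gamma+2}}<\infty,\qquad
\int_t^\infty\|e\|\sim\frac{\|J_\infty\ej\|}{\alpha\Gamma}\,\ell_t^\gamma .
\]
\end{theorem}

\begin{proof}
There are four steps. We construct the open set, show that Lemma~\ref{l:slip}
applies forever, average the slips, and pass to the task space.

\emph{Step 1.} Choose $\mathcal B$ and $t_1>t_0$ so that
$\omega t\notin\overline{\mathcal B}$ on $[t_0,t_1]$. Let
$\theta_0=(1+\epsilon)\theta_*$ with $\epsilon>0$ small. By convexity,
$\mu(\theta_0)\ge\epsilon c_0>0$. Suppose that the initial state is within
$\epsilon'$ of $(q_*(t_0),\dot q_*(t_0),\theta_0)$ and that the estimator errors
are below $\epsilon'$. By Lemma~\ref{l:est}, $t_f-t_0\lesssim\epsilon'$. The
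closed-loop vector field is locally bounded, so
$\|s\|+\|\delta\|+\|\theta-\theta_0\|\lesssim\epsilon'$ at $t_f$.

On $[t_f,t_1]$ every joint has a margin in \eqref{e:margin}. Hence
$\frac d{dt}s^THs\le-c\|s\|$ while $s$, $\delta$ and $\theta-\theta_0$ are small.
So $s$ reaches zero in time $O(\epsilon')$ and stays there until $t_1$. For small
$\epsilon'$, we get $s(t_1)=0$ and
$\|\delta(t_1)\|+\|\theta(t_1)-\theta_0\|\le\epsilon^2$. The quantity $\eta$ of
Lemma~\ref{l:slip} is therefore $O(\epsilon)$ at $t_1$.

\emph{Step 2.} Divide $[t_1,\infty)$ into intervals $[t_n,t_{n+1}]$ that contain
one visit each and have lengths bounded below. Write $\theta_n=\theta(t_n)$,
$\mu_n=\mu(\theta_n)$ and $M_n=\int_{t_n}^{t_{n+1}}s_j$. As long as
Lemma~\ref{l:slip} applies, $s(t_{n+1})=0$ and
$0\le M_n\lesssim\mu_n^{1+2/\gamma}$. By \eqref{e:th} and \eqref{e:mu},
\begin{equation}\label{e:rec}
\theta_{n+1}-\theta_n=-(\mathcal Ty+o(1))M_n,\qquad
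\mu_{n+1}=\mu_n-(\Gamma+o(1))M_n,
\end{equation}
where $o(1)$ is small with $\eta$. Thus $\mu_n$ is positive and nonincreasing, and
$\mu_{n+1}/\mu_n=1-O(\mu_n^{2/\gamma})$. Summing \eqref{e:rec} gives
$\|\theta_{n'}-\theta_n\|\lesssim\mu_n$ for $n'>n$. By \eqref{e:iss}, the ratio
$\chi_n=|\delta(t_n)|_{t_n}/\mu_n$ satisfies
\[
\chi_{n+1}\le\lambda\chi_n+O(\mu_n^{2/\gamma})
\]
with a fixed $\lambda<1$. By induction, $\eta$ remains $O(\epsilon)$ and the lemma
applies for all $n$.

It follows that $\sum M_n<\infty$ and $\theta\to\theta_\infty$. Suppose that
$\mu(\theta_\infty)>0$. The orbit $\omega t$ returns arbitrarily close to
$\xi(\theta_\infty)$ at arbitrarily late times. Since $S(0)>0$, \eqref{e:slip}
then bounds infinitely many $M_n$ away from zero, a contradiction. Hence
$\mu(\theta_\infty)=0$, $\chi_n\to0$ and $\delta\to0$.

\emph{Step 3.} Write $\mu(t)=\mu(\theta(t))$ and $\ell(t)=\mu(t)^{1/\gamma}$. At
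late times the slips occur close to $\xi_\infty$, and $\|\delta\|/\mu(t)\to0$. We
can therefore apply Lemma~\ref{l:slip} with $\theta_\infty$ in place of
$\theta_*$, and now $\eta\to0$. Also $\xi(\theta(t))-\xi_\infty=o(\ell(t))$: this
difference is zero for $\gamma=1$ and $O(\mu(t))$ for $\gamma=2$. After enlarging
$B$, we obtain, as $t\to\infty$ and uniformly in $t'>t$,
\begin{align}
s_j(t)&=\frac{\ell(t)^{\gamma+1}}h
\Big[S\Big(\frac{\omega t-\xi_\infty}{\ell(t)}\Big)
+o(1)\,\mathbf 1_{\|\omega t-\xi_\infty\|\le B\ell(t)}\Big],\label{e:prof}\\
\mu(t)-\mu(t')&=(\Gamma+o(1))\int_t^{t'}s_j.\label{e:drop}
\end{align}

Fix a large $t$, and put $\ell=\ell(t)$ and $I=[t,t+\ell^{-\nu}]$. By
\eqref{e:drop}, $\ell(\cdot)\le\ell$ on $I$. Lemma~\ref{l:eq}, applied to the
indicator of a ball, gives $\int_Is_j\lesssim\ell^{\gamma+1}=o(\mu(t))$. Hence
$\ell(\cdot)=(1+o(1))\ell$ on $I$. Now apply Lemma~\ref{l:eq} to $S$:
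\[
\int_Is_j=\Big(\frac1{h(2\pi)^\nu}\int S+o(1)\Big)\ell^{\gamma+1}.
\]
By \eqref{e:drop}, the function $\ell(\cdot)^{-(\nu+1)}$ increases over $I$ by
$(\kappa+o(1))|I|$. Summing over consecutive intervals of this kind gives
$\ell(t)\sim\ell_t$. Together with \eqref{e:prof}, this proves \eqref{e:main}.

\emph{Step 4.} Let $\pi_j(t)=\int_{t_1}^t\exp(-\alpha(t-u))s_j(u)\,du$. During
late slips, $J\ej\to J_\infty\ej$ and $N\ej\to N_\infty\ej$. Solve \eqref{e:err}
and split the integral at $t/2$. Since $s_j\ge0$,
\[
e(t)=(J_\infty\ej+o(1))\,\pi_j(t)+O(\exp(-\alpha t/2)).
\]
The visits are separated, and a slip at time $u$ has area
$O(\ell_u^{\gamma+2})$. Hence $\pi_j(t)\lesssim\ell_t^{\gamma+2}$.

By Lemma~\ref{l:eq}, $(\omega t-\xi_\infty)/\ell_t$ comes arbitrarily close to
every point of $\R^\nu$ at arbitrarily late times. When it is near a maximizer of
$S$, we have $s_j\gtrsim\ell_t^{\gamma+1}$ on a preceding interval of length
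$c\ell_t$, so $\pi_j(t)\gtrsim\ell_t^{\gamma+2}$. The three upper limits now follow
from \eqref{e:err} and \eqref{e:main}. Finally, by \eqref{e:drop},
\[
\alpha\int_t^\infty\pi_j=\pi_j(t)+\int_t^\infty s_j\sim\ell_t^\gamma/\Gamma ,
\]
which gives the last assertion.
\end{proof}

\begin{remark}
The gains $K_s$ and $K_x$ enter \eqref{e:main} only through $\theta_\infty$, which
can be made arbitrarily close to $\theta_*$. Raising them does not change the
exponents. The graph plays no role either.
\end{remark}

The next theorem shows that a large class of other adaptive laws cannot remove
the obstruction. The laws may be time-varying and may have memory.

\begin{theorem}\label{t:laws}
Keep the assumptions of Theorem~\ref{t:exact}, and suppose that
$J(Q(\xi_*))\ej\ne0$. Replace \eqref{e:th} by any law that satisfies
\eqref{e:law}, and put $r=\nu+\rho(\gamma+1)-\gamma$. For every large $t$ there is
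an initial parameter error $\theta_0$, tending to $\theta_*$ as $t\to\infty$, with
the following property. Every solution on $[t_0,t]$ with exact estimates,
$\delta(t_0)=s(t_0)=0$ and $\theta(t_0)=\theta_0$ satisfies
\[
\max_{[t/2,t]}\|e\|\gtrsim t^{-(\gamma+2)/r},\qquad
\max_{[t/2,t]}\|\dot e\|\gtrsim t^{-(\gamma+1)/r}.
\]
In particular, no exponential or finite-time estimate holds uniformly on a
neighborhood of $(q_*(t_0),\dot q_*(t_0),\theta_*)$.
\end{theorem}

\begin{proof}
By \eqref{e:law}, $r>\nu-1$. Define $\ell$ by $t=\epsilon\ell^{-r}$, where
$\epsilon$ is a small constant. Choose $\theta_0$ on the ray through $\theta_*$ so
that $\mu(\theta_0)=\ell^\gamma$. By convexity,
$\|\theta_0-\theta_*\|\lesssim\ell^\gamma$.

Fix $\epsilon_2$ so that $\|\theta-\theta_0\|\le\epsilon_2\ell^\gamma$ implies
$\ell^\gamma/2\le\mu(\theta)\le2\ell^\gamma$. While this bound on $\theta$ holds,
$\xi(\theta)-\xi_*=o(\ell)$ and Lemma~\ref{l:slip} applies visit after visit.
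Indeed, the slips are separated and have area $O(\ell^{\gamma+2})$, so
\eqref{e:iss} gives $\|\delta\|\lesssim\ell^{\gamma+2}$. Thus
$\|s(u)\|\lesssim\ell^{\gamma+1}$, and $s(u)=0$ unless
$\|\omega u-\xi_*\|\lesssim\ell$. By \eqref{e:law} and Lemma~\ref{l:eq}, used with
an exponent between $\nu-1$ and $r$, the total displacement of $\theta$ up to time
$t$ is
\[
O\big(\ell^{\rho(\gamma+1)}\,t\,\ell^\nu\big)=O(\epsilon\ell^\gamma).
\]
The constant does not depend on $\epsilon$. For small $\epsilon$, the bound on
$\theta$ therefore persists on $[t_0,t]$.

By Lemma~\ref{l:eq} again, there is $u\in[t/2,t]$ with
$\|\omega u-\xi_*\|\le c\ell$, where $c$ is as small as we wish. Then
$s_j\gtrsim\ell^{\gamma+1}$ on an interval of length $\gtrsim\ell$ ending at $u$.
On $[t_0,t]$ we have $Js=(J(Q(\xi_*))\ej+o(1))s_j$ with $s_j\ge0$, and $e(t_0)=0$.
So \eqref{e:err} gives $\|e(u)\|\gtrsim\ell^{\gamma+2}$. Since also
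$\|e\|\lesssim\|\delta\|\lesssim\ell^{\gamma+2}$, it gives
$\|\dot e(u)\|\gtrsim\ell^{\gamma+1}$.
\end{proof}

\begin{remark}
Theorem~\ref{t:laws} covers every $\rho\in(0,1]$ if $\gamma=1$, and every
$\rho\in(1/3,1]$ if $\gamma=2$. For $\rho=1$ its exponents are those of
Theorem~\ref{t:exact}. Composite laws such as \cite{Cervantes,Cruz} can keep
learning when $s=0$, so they fall outside \eqref{e:law}.
\end{remark}

\subsection{Upper Bound Analysis}

We return to the law \eqref{e:th}. No peak condition and no excitation are assumed
in this subsection.

\begin{theorem}\label{t:upper}
Suppose that A1, A2 and B1--B3 hold. Let $\gamma=1$, or let $\gamma=2$ and suppose
that $Y_*$ and $d_*$ have Lipschitz gradients. There is a constant $\Lambda$,
depending only on the manipulator, the nominal motion, $\alpha$ and $\varphi$,
with the following property. Along every solution with $\delta\to0$, the parameter
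error has a limit $\theta_\infty$. If
\begin{equation}\label{e:gain}
\lambda_{\min}(K_s)\ge\Lambda\big(\|\theta_\infty\|+\|K_r\|\big),
\end{equation}
then
\[
\int_t^\infty\big(\|e\|+\|\dot e\|+\|e_s\|\big)=O\big(t^{-\gamma/(\nu+1)}\big).
\]
If in addition $\nu=1$, then $\|e\|=O(t^{-(\gamma+2)/2})$ and
$\|\dot e\|+\|e_s\|=O(t^{-(\gamma+1)/2})$.
\end{theorem}

\begin{proof}
We first compare two solutions. We then bound the remaining error by the excess,
and show that a fixed fraction of it is used up in a controlled time. The periodic
case comes last.

\emph{Step 1.} As in \cite{Ge}, the function
$V=\frac12s^THs+\frac12\theta^T\mathcal T^{-1}\theta$ satisfies
$\dot V\le-c_0\|s\|$. So $s$ and $\theta$ are bounded and $s$ is integrable. Since
$\dot s$ is bounded, $s\to0$. By \eqref{e:th} and \eqref{e:iss},
$\theta\to\theta_\infty$ and
\[
R(t)=\int_t^\infty(\|s\|+\|\delta\|)
\]
is finite. It suffices to consider large $t$, and we may assume $R(t)>0$.

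Put $b=\|\theta_\infty\|+\|K_r\|$. Let $(q',s',\theta')$ be a second solution, with
$q'-q_*$ and $s'$ small and $\|\theta'\|\le b$. Primes denote values along it, and
$\Delta$ denotes the unprimed value minus the primed one. Then
\begin{align*}
H\Delta\dot s+(C+K)\Delta s&=Y\Delta\theta+(\Delta Y)\theta'-K_r\Delta\sigma
-(\Delta H)\dot s'-(\Delta C+\Delta K)s',\\
\Delta\dot\theta&=-\mathcal TY^T\Delta s-\mathcal T(\Delta Y)^Ts' .
\end{align*}
Define
\[
W=\tfrac12\Delta s^TH\Delta s+\tfrac12\Delta\theta^T\mathcal T^{-1}\Delta\theta
+b\,\Delta q^TP\Delta q .
\]
By \eqref{e:s} and B3, $\|\dot s'\|$ is at most $b$ times a constant independent of
$K_s,K_x,K_r,\mathcal T$, once $s'$ is small enough. The Lipschitz constants of $Y$
and $H$ and the bound on $P$ are also independent of these gains. Hence, with such
a constant $c_1$,
\begin{align*}
\dot W\le{}&-\Delta s^TK_r\Delta\sigma-\lambda_{\min}(K_s)\|\Delta s\|^2
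-\tfrac b2\|\Delta q\|^2\\
&+c_1b\|\Delta s\|\big(\|\Delta s\|+\|\Delta q\|\big)+O(\|s'\|W).
\end{align*}
Take $\Lambda=c_1+c_1^2/2$. Young's inequality and \eqref{e:gain} give
\begin{equation}\label{e:inc}
\dot W\le-\Delta s^TK_r\Delta\sigma+O(\|s'\|W),\qquad
\Delta s^TK_r\Delta\sigma\ge0 .
\end{equation}

\emph{Step 2.} We claim that
\begin{equation}\label{e:R}
R(t)\lesssim D(t):=\|s(t)\|+\|\delta(t)\|+\max\{\mu(\theta(t)),0\}.
\end{equation}
This is clear if $D=D(t)\ge c_0/2$. Otherwise let $\theta'=(1-2D/c_0)\theta(t)$.
By convexity, $\mu(\theta')\le-D$. So $(q_*,0,\theta')$ is a solution, with
$K_r\sigma'=f(\cdot,\theta')$. For this solution, $W(t)\lesssim D^2$, and
\eqref{e:inc} gives $\dot W\le-D\|s\|$ on $[t,\infty)$. Thus
$\int_t^\infty\|s\|\lesssim D$. (If $D=0$, then $W$ vanishes identically.) Now
\eqref{e:iss} proves \eqref{e:R}.

\emph{Step 3.} Write $R=R(t)$, $\mathcal L=R^{-(\nu+1)/\gamma}$ and
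$M=R-R(t+\mathcal L)$. We show that $M\ge\epsilon R$ for a fixed $\epsilon>0$.
Suppose instead that $M<\epsilon R$. Choose $u\in[t,t+1]$ and
$u'\in[t+\mathcal L-1,t+\mathcal L]$ at which $\|s\|+\|\delta\|\le M$. For small
$\epsilon$, \eqref{e:R} at time $u$ gives $\mu(\theta(u))\ge c_2R$, with $c_2$
independent of $\epsilon$.

Let $(j,\xi_0)$ attain $\mu(\theta(u))$, with joint $j$ oriented so that $f_j>0$
there. If $\gamma=2$, the gradient of $f_j$ vanishes at $\xi_0$. In either case,
$f_j(\cdot,\theta(u))-k_j\ge c_2R/2$ on a ball of radius $\ell=cR^{1/\gamma}$ about
$\xi_0$. On $[u,u']$ we have $\|\theta-\theta(u)\|\lesssim M$. By \eqref{e:s},
\begin{equation}\label{e:mom}
\tfrac d{dv}(Hs)_j\ge f_j(\omega v,\theta(u))-k_j-O(\|s\|+\|\delta\|+M).
\end{equation}
Let $G\ge0$ be a fixed nonzero smooth function supported in the unit ball.
Multiply \eqref{e:mom} by $G((\omega v-\xi_0)/\ell)$ and integrate by parts over
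$[u,u']$. The boundary terms are $O(M)$, and the derivative of the multiplier is
$O(1/\ell)$. For small $\epsilon$, we get
\[
\frac{c_2R}4\int_u^{u'}G\Big(\frac{\omega v-\xi_0}\ell\Big)dv\lesssim\frac M\ell .
\]
By Lemma~\ref{l:eq}, $M\gtrsim R\,\mathcal L\,\ell^{\nu+1}\gtrsim R$, with
constants independent of $\epsilon$. This is a contradiction for small $\epsilon$.

Now start at a large $t_1$ and put $t_{n+1}=t_n+R(t_n)^{-(\nu+1)/\gamma}$. Since
$R(t_{n+1})\le(1-\epsilon)R(t_n)$, a geometric sum gives
$t_{n+1}-t_1\lesssim R(t_n)^{-(\nu+1)/\gamma}$. As $R$ is nonincreasing,
$R(t)=O(t^{-\gamma/(\nu+1)})$. The first assertion follows, because
$\|e\|+\|\dot e\|+\|e_s\|\lesssim\|s\|+\|\delta\|$.

\emph{Step 4.} Let $\nu=1$, and let $\Pi$ be the period. Take as the second
solution the first one shifted by $\Pi$. Since $s$ is integrable, \eqref{e:inc}
gives $W(t)\lesssim W(u)$ for $u\in[t/2,t]$. Put $M(u)=\int_u^{u+\Pi}\|s\|$. Then
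\[
\sqrt{W(u)}\lesssim\|s(u)\|+\|s(u+\Pi)\|+\|\delta(u)\|+\|\delta(u+\Pi)\|+M(u).
\]
Integrating over $[t/2,t]$ gives $t\sqrt{W(t)}\lesssim R(t/2)$. Since $V$ is a
locally Lipschitz function of the state,
\[
c_0M(t)\le V(t)-V(t+\Pi)\lesssim\sqrt{W(t)}=O(t^{-1-\gamma/2}).
\]
By \eqref{e:iss}, $\delta$ and hence $e$ are $O(t^{-1-\gamma/2})$.

Next, $\mu(\theta_\infty)\le0$. Otherwise, as in \eqref{e:mom}, some $(Hs)_j$ would
change by a fixed amount in every late period, although $s\to0$. Therefore
$\mu(\theta(t))\lesssim R(t)$, and \eqref{e:s} gives
\[
\tfrac d{dt}s^THs\le O(t^{-\gamma/2})\|s\|+O(\|s\|^2).
\]
Choose $u\in[t-\Pi,t]$ with $\|s(u)\|\le M(t-\Pi)/\Pi$. Gronwall's inequality on
$[u,t]$ yields
\[
\|s(t)\|^2\lesssim M(t-\Pi)^2+t^{-\gamma/2}M(t-\Pi)=O(t^{-1-\gamma}).
\]
With \eqref{e:err}, this completes the proof.
\end{proof}

\section{Examples}

We now construct leaders that satisfy the hypotheses of Section 3.

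\begin{proposition}\label{p:ex}
Fix a manipulator, a nonsingular configuration $q^0$, a joint $j$, a constant
$\alpha>0$ and a diagonal $K_r>0$. Let $d=0$. For every $\nu\ge1$ and
$\gamma\in\{1,2\}$ there are a leader and a subtask function such that B1--B3 hold,
A2 holds for suitable $\beta_1,\beta_2,\beta_3$, and a multiple of $\vartheta$ has
a simple peak of order $\gamma$ at joint $j$. The nominal motion can be kept
arbitrarily close to $q^0$. For $\gamma=2$, the function $Q$ is a trigonometric
polynomial.

If the regressor is real analytic and the columns of $Y(q,\dot q,\dot q,\ddot q)$
are linearly independent functions of $(q,\dot q,\ddot q)$, then $Y_*(\omega t)$
can also be made persistently exciting.
\end{proposition}

\begin{proof}
For $\xi\in[-\pi,\pi]$, let
\[
U(\xi)=\max\{0,1-|\xi|\}-\tfrac1{2\pi}\quad(\gamma=1),\qquad
U(\xi)=\cos\xi+\cos2\xi\quad(\gamma=2).
\]
In both cases $U$ has mean zero, and $|U|$ attains its maximum only at $0$, where
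$U$ is positive. Let $\Psi$ be periodic with $\Psi''=U$. Fix $\bar\omega$
satisfying \eqref{e:dio}, and set
\[
\omega=\bar\omega/\epsilon,\qquad
Q(\xi)=q^0+\epsilon^2a\,H(q^0)^{-1}\ej\sum_{l=1}^\nu\bar\omega_l^{-2}\Psi(\xi_l).
\]
Take $x_0=\psi(q_*)$ and $\varphi=\dot q_*-\alpha(q-q_*)$. This $\varphi$ is the
gradient of the index $\dot q_*^Tq-\frac\alpha2\|q-q_*\|^2$. Then
$w(t,q_*)=\dot q_*$. For fixed $a$ we have $\dot q_*=O(\epsilon)$, so
$\partial_qw(t,q_*)=-\alpha I+O(\epsilon)$. Thus B1--B3 hold for small $\epsilon$.
The leader has bounded jerk, which gives A2.

The vector $Y_*\vartheta$ is the torque along $q_*$. As $\epsilon\to0$,
\[
Y_*(\xi)\vartheta\to g(q^0)+a\,\ej\sum\nolimits_lU(\xi_l),
\]
in the Lipschitz norm if $\gamma=1$ and in $C^2$ if $\gamma=2$. Divide the $l$th
component of the limit by $k_l$. For large $a$, the largest absolute value is
attained only at $(j,0)$, and the peak there is conical or nondegenerate quadratic,
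respectively. Fix such an $a$. These properties persist for small $\epsilon$, with
a small shift of the peak if $\gamma=2$. Hence $\theta_*=\lambda\vartheta$ has a
simple peak for the $\lambda>0$ that makes $\mu(\theta_*)=0$.

For the last assertion, linear independence gives finitely many triples
$(q,\dot q,\ddot q)$ at which the stacked regressor has full column rank. Choose a
trigonometric polynomial $\bar Q$ whose motion passes through all of them. Along
$Q+v(\bar Q-Q)$, the determinant of $\int_{\T^\nu}Y_*^TY_*$ is analytic in $v$ and
nonzero at $v=1$. So it is nonzero for some arbitrarily small $v$. Redefine $x_0$,
$\varphi$ and $\lambda$ for this perturbed motion. The earlier properties persist,
and uniform distribution of $\omega t$ gives persistent excitation.
\end{proof}

\begin{corollary}
Let any network satisfy A1, and fix one of its manipulators and that manipulator's
gains, with $K_r$ diagonal. For every $a>0$ there are a smooth leader satisfying A2
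for suitable $\beta_1,\beta_2,\beta_3$, a subtask function, and a nonempty open set
of initial states on which $\limsup_{t\to\infty}t^a\|e(t)\|=\infty$, with $d=0$.
Moreover, none of the exponents in Theorem~\ref{t:upper} can be increased.
\end{corollary}

\begin{proof}
Choose $j$ with $J(q^0)\ej\ne0$. Apply Proposition~\ref{p:ex} and
Theorem~\ref{t:exact} with $\gamma=2$ and $4/(\nu+1)<a$, shifting the leader in
time if $\omega t_0=\xi_*$. For the second assertion, use the same construction
with the given $\nu$ and $\gamma$. Theorem~\ref{t:exact} allows any $K_s$ and keeps
$\theta_\infty$ near $\theta_*$, so \eqref{e:gain} can be met.
\end{proof}

Table~\ref{tab} lists some of the resulting orders. If joint $j$ takes part in the
self-motion at the peak, that is, if $N_\infty\ej\ne0$, then $e_s$ has the same
order as $\dot e$.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
Leader & peaks of $\|e\|$ & peaks of $\|\dot e\|$ & $\int_t^\infty\|e\|$\\
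\hline
periodic, bounded jerk ($\gamma=1$) & $t^{-3/2}$ & $t^{-1}$ & $t^{-1/2}$\\
periodic, smooth ($\gamma=2$) & $t^{-2}$ & $t^{-3/2}$ & $t^{-1}$\\
two frequencies, smooth & $t^{-4/3}$ & $t^{-1}$ & $t^{-2/3}$\\
three frequencies, smooth & $t^{-1}$ & $t^{-3/4}$ & $t^{-1/2}$\\
\hline
\end{tabular}
\caption{Exact orders on the open sets of Theorem~\ref{t:exact}, when
$J_\infty\ej\ne0$.}\label{tab}
\end{table}

\section{Conclusion}

The asymptotic tracking theorem of \cite{Ge} cannot be improved to exponential
convergence, or to one algebraic rate for all smooth leaders. Under B1--B3, a simple
peak of the residual torque gives exact algebraic rates on an open set of initial
states. The exponents depend only on the order of the peak and the number of
frequencies. Under \eqref{e:gain}, these are the worst rates among solutions that
approach the nominal motion, pointwise for periodic leaders and in integral form
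for quasi-periodic ones. We have not determined whether \eqref{e:gain} can be
removed, or whether the restriction $\rho>1/3$ at quadratic peaks is necessary.
Sampling and random disturbances are not covered.

\begin{thebibliography}{99}
\bibitem{Hsu} P. Hsu, J. Hauser, S. Sastry, Dynamic control of redundant
manipulators, J. Robotic Systems 6 (1989) 133--148.
\bibitem{LiuChopra} Y.-C. Liu, N. Chopra, Controlled synchronization of
heterogeneous robotic manipulators in the task space, IEEE Trans. Robotics 28
(2012) 268--275.
\bibitem{Ge} M.-F. Ge, Z.-H. Guan, C. Yang, C.-Y. Chen, D.-F. Zheng, M. Chi,
Task-space coordinated tracking of multiple heterogeneous manipulators via
controller-estimator approaches, J. Franklin Institute (2016),
doi:10.1016/j.jfranklin.2016.06.025.
\bibitem{Cao} Y. Cao, W. Ren, Z. Meng, Decentralized finite-time sliding mode
estimators and their applications in decentralized finite-time formation tracking,
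Systems \& Control Letters 59 (2010) 522--529.
\bibitem{SlotineLi} J.-J. E. Slotine, W. Li, On the adaptive control of robot
manipulators, Int. J. Robotics Research 6 (3) (1987) 49--59.
\bibitem{Morgan} A. P. Morgan, K. S. Narendra, On the stability of nonautonomous
differential equations $\dot x=[A+B(t)]x$, with skew symmetric matrix $B(t)$,
SIAM J. Control Optim. 15 (1977) 163--176.
\bibitem{Loria} A. Lor\'ia, R. Kelly, A. R. Teel, Uniform parametric convergence in
the adaptive control of mechanical systems, European J. Control 11 (2005) 87--100.
\bibitem{Tsakalis} K. S. Tsakalis, Bursting scenaria in adaptive algorithms:
performance limitations and some remedies, Kybernetika 33 (1997) 17--40.
\bibitem{Jenkins} B. M. Jenkins, A. M. Annaswamy, E. Lavretsky, T. E. Gibson,
Convergence properties of adaptive systems and the definition of exponential
stability, SIAM J. Control Optim. 56 (2018) 2463--2484.
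\bibitem{Cervantes} L. Cervantes-P\'erez, J. G. Romero, R. Ortega,
V. Santib\'a\~nez, J. Sandoval, Three high performance global tracking composite
adaptive controllers for fully actuated Euler-Lagrange systems: experimental
validation, arXiv:2609.27010 (2026).
\bibitem{Cruz} E. Cruz-Zavala, J. A. Moreno, A. Lor\'ia, On composite adaptive
continuous finite-time control of a class of Euler-Lagrange systems,
arXiv:2605.08751 (2026).
\bibitem{Khalil} H. K. Khalil, Nonlinear Systems, 3rd ed., Prentice Hall, 2002.
\bibitem{Russmann} H. R\"ussmann, On optimal estimates for the solutions of linear
partial differential equations of first order with constant coefficients on the
torus, in: Lecture Notes in Physics 38, Springer, 1975, pp. 598--624.
\bibitem{diBernardo} M. di Bernardo, P. Kowalczyk, A. Nordmark, Bifurcations of
dynamical systems with sliding: derivation of normal-form mappings, Physica D 170
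(2002) 175--205.
\end{thebibliography}

\end{document}
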